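# The Sparsity Deficit in Blind One-Bit Compressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blind model of Shen and Suter reconstructs a signal as the sparsest vector consistent with its 1-bit measurements. We ask when the signal is itself such a vector, and how much sparser the solutions are when it is not. Consider $m$ Gaussian measurements of an $s$-sparse unit vector in $\mathbb R^n$ whose smallest nonzero magnitude is $x_{\min}$. If $\log(n/s)=o(\sqrt s)$, the model has a sharp threshold for support recovery at $m=\pi s/(\sqrt3\,x_{\min})$, with no logarithmic factor. For Gaussian amplitudes, the signal solves the model with probability $\exp(-\sqrt{2\pi/3}\,s^{5/2}/m)+o(1)$. With fewer measurements, every solution is sparser than the signal by about $(2\pi s^5/m^2)^{1/3}$ entries and has error asymptotic to $\pi s/m$. This description holds down to a second sharp threshold, $m=\sqrt{2\pi}\,s\,(\frac43\log\frac ns)^{3/2}$. Below it, every solution uses many coordinates outside the true support.

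## I. Introduction

Compressive sampling recovers a sparse vector $x\in\mathbb R^n$ from $m$ linear measurements $\Phi x$. It rests on the fact that the signal is the sparsest explanation of the data. If $x$ has $s$ nonzero entries and $\Phi$ is Gaussian, then $m=s+1$ measurements already make $x$ the unique sparsest explanation, almost surely [1].

In 1-bit compressive sampling [2], only the signs
$$y=\operatorname{sign}(\Phi x) \tag{1}$$
are recorded. They do not determine the scale of $x$, so we take $\|x\|_2=1$. Shen and Suter [3] proposed to return the sparsest vector consistent with (1). Their model is called *blind* because it does not take $s$ as an input. In their simulations the reconstruction sometimes has fewer nonzero entries than the test signal. They observe that the test signal is then not a solution of the model.

This paper studies that observation. Define the *sparsity deficit* $D$ as $s$ minus the optimal value of the blind model. The signal is a solution, up to scale, exactly when $D=0$. We ask how large $D$ is, which coordinates the solutions use, and how accurate they are.

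Our first result covers arbitrary amplitudes. If $\Lambda:=\log(n/s)$ is $o(\sqrt s)$, the transition from $D\ge1$ to exact support recovery occurs at
$$m=\frac{\pi}{\sqrt3}\,\frac{s}{x_{\min}}$$
(Theorem 9). Even a signal with equal magnitudes therefore needs $(\pi/\sqrt3)s^{3/2}$ measurements.

Our second result covers the Gaussian amplitudes used in [3]. Put
$$\kappa=\sqrt{\frac{2\pi}{3}}\,\frac{s^{5/2}}{m},\qquad D_*=\Big(\frac{2\pi s^5}{m^2}\Big)^{1/3},\qquad m_*=\sqrt{2\pi}\,s\Big(\frac{4\Lambda}{3}\Big)^{3/2}. \tag{2}$$
A nonzero coordinate outside the support of $x$ is called *false*. Theorem 10 establishes the following three regimes, each for all solutions simultaneously.

| Measurements | Deficit | False coordinates | Error |
|---|---|---|---|
| $m\gtrsim s^{5/2}$ | $\mathbb P\{D=0\}=e^{-\kappa}+o(1)$ | none | $O(s/m)$ |
| $(1+\epsilon)m_*\le m\ll s^{5/2}$ | $(1+o(1))D_*$ | $o(D)$ | $(1+o(1))\pi s/m$ |
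| $s\Lambda\ll m\le(1-\epsilon)m_*$ | $\Theta(s^3\Lambda^2/m^2)$ | $\Theta(D)$ | $\Theta((s\Lambda/m)^3)$ |

The mechanism is as follows. Refitting the remaining entries compensates for deleting a part of the signal of norm up to $\pi s/(\sqrt3m)$. To first order, one well-chosen false coordinate is worth $2\Lambda$ refitted entries. At $m=m_*$, it pays for exactly one further deletion.

Section II reviews the models and their known guarantees. Section III proves a necessary condition for consistency, and Section IV gives the corresponding constructions. Section V combines them into the two theorems. Section VI concludes.

## II. Models and Guarantees for One-Bit Compressive Sampling

This section recalls the models, compares our question with earlier work, and fixes the setting.

Let $A=\operatorname{diag}(y)\Phi$. We call $v$ *consistent* if $Av\ge0$ and $Av\ne0$. The blind model is
$$\min\|v\|_0\quad\text{s.t.}\quad Av\ge0\quad\text{and}\quad\|\Phi v\|_1=1. \tag{3}$$
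Its solutions are the sparsest consistent vectors, suitably scaled. Replacing $\|v\|_0$ by $\|v\|_1$ gives the linear program of Plan and Vershynin [4].

The model behind binary iterative hard thresholding (BIHT) [5] minimizes an inconsistency penalty over unit vectors with at most $s'$ nonzero entries. By [3, Proposition 1], it has a consistent solution exactly when $s'\ge s-D$. Thus $D$ also measures how far the sparsity input of that model may be underestimated.

The best guarantees that we know for (3) come from bounds valid for all consistent sparse vectors. Jacques, Laska, Boufounos and Baraniuk [5] showed that $m\ge C(s/\epsilon)\log(n/\epsilon)$ Gaussian measurements force consistent $s$-sparse unit vectors to lie within distance $\epsilon$ of the signal. Up to logarithms, normalized BIHT attains the same rate [6] and is instance optimal [7]. For (3), the bound of [5] gives error $O((s/m)\log(mn))$, and support recovery once $m\ge C(s/x_{\min})\log(n/x_{\min})$. It holds uniformly over signals, but gives no lower bound on $D$. For a signal chosen independently of $\Phi$, we remove the logarithm, find the constant, and prove the converse.

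Other work treats different decoders or regimes. Zhao and Xu [8] give deterministic conditions for sign recovery by an $\ell_1$ decoder. The information-theoretic limits in [9], [10] concern decoders that know the law of the signal. Perceptrons with $\ell_0$ constraints are analyzed by the replica method in [11], [12], with $s$, $m$ and $n$ proportional.

The work closest to our proofs concerns one fixed set of coordinates. Candès and Sur [13] found the threshold for linear separability when the dimension is proportional to $m$, and [14] treats models with omitted features. The constant $\pi/\sqrt3$ in Proposition 5 is the low-noise limit of such a threshold. It is also implicit in Kabluchko's count of the facets of a Poisson zero cell [15], and we do not claim it as new. Our use of Gaussian comparison at vanishing error follows the analysis of the maximum $\ell_1$-margin classifier in [16]. The new issue in (3) is the competition between all supports, including those that exchange true coordinates for false ones.

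We now fix the setting. The matrix $\Phi$ has independent standard Gaussian entries and is independent of $x$. The support $S$ of $x$ has size $s$, and $\|\cdot\|$ is the Euclidean norm. Limits are taken as $s\to\infty$, and unless stated otherwise
$$\Lambda=\log(n/s)\to\infty,\qquad \Lambda=o(s),\qquad \frac{m}{s\Lambda}\to\infty. \tag{4}$$
Both $m<n$ and $m\ge n$ are allowed.

We write "w.h.p." for "with probability tending to one". A random $o(1)$ term tends to zero in probability, uniformly over the vectors under discussion. Sections III and IV apply to every deterministic sequence of signals satisfying their hypotheses. They can therefore be used conditionally on a random signal.

For $v\in\mathbb R^n$ define
$$Z(v)=S\setminus\operatorname{supp}v,\qquad d(v)=|Z(v)|,\qquad j(v)=|\operatorname{supp}v\setminus S|.$$
Every solution of (3) satisfies $d(v)-j(v)=D\ge0$. The *error* of $v$ is $\big\|v/\|v\|-x\big\|$. If $v$ is a positive multiple of $x+h$, with $h\perp x$ and $\|h\|\to0$, its error is $(1+o(1))\|h\|$.

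The vector $t:=Ax=|\Phi x|$ has independent half-normal entries. The restriction of $A$ to $x^\perp$ is a standard Gaussian operator independent of $t$, because changing the signs of its rows does not change its law. Finally, set
$$N_j=s+2j\Lambda,\qquad r_j=\frac{\pi N_j}{m},\qquad \sigma_*=\frac{r_0}{\sqrt3}=\frac{\pi s}{\sqrt3\,m},$$
and
$$H(a)=3a^2-2a^3=1-(a-1)^2(2a+1),\qquad a\ge0. \tag{5}$$

## III. A Necessary Condition for Consistency

In this section we bound the part of the signal that a consistent vector can omit. We first record two consequences of Gordon's comparison inequality.

**Lemma 1.** *Let $G\in\mathbb R^{m\times k}$, $g\in\mathbb R^m$ and $\gamma\in\mathbb R^k$ be independent and standard Gaussian.*

*(i) For compact $T\subset\mathbb R^k$ and fixed $t\in\mathbb R^m$,*
$$\mathbb P\{\exists h\in T:\ t+Gh\ge0\}\le2\,\mathbb P\{\exists h\in T:\ \|(\|h\|g-t)_+\|\le|\langle\gamma,h\rangle|\}.$$

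*(ii) For compact $T\subset\mathbb R^m$,*
$$\mathbb P\{\exists u\in T:\ G^\top u=0\}\le2\,\mathbb P\{\exists u\in T:\ \|\gamma\|\|u\|\le\langle g,u\rangle\}.$$

*Proof:* Gordon's inequality [17], in the form given in [18], states that for compact $T,U$ and continuous $f$,
$$\mathbb P\Big\{\min_{h\in T}\max_{u\in U}\big[\langle u,Gh\rangle+f(h,u)\big]\le0\Big\}\le2\,\mathbb P\Big\{\min_{h\in T}\max_{u\in U}\big[\|h\|\langle g,u\rangle+\|u\|\langle\gamma,h\rangle+f(h,u)\big]\le0\Big\}.$$
No convexity is required. For (i), apply it to $-G$, with $U$ the set of nonnegative unit vectors and $f=-\langle t,u\rangle$. Here $\max_{u\in U}\langle z,u\rangle=\|z_+\|$ whenever $z_+\ne0$. For (ii), apply it to $G^\top$, with $U$ the unit sphere and $f=0$, and replace $g$ by $-g$. □

**Lemma 2.** *Let $g$ be a standard Gaussian vector independent of $t$. If $r'\le r''$, $mr'\to\infty$ and $r''\to0$, then uniformly for $r\in[r',r'']$,*
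$$\|(rg-t)_+\|^2=(1+o(1))\frac{2mr^3}{3\pi}.$$

*Proof:* The function $X(r)=\|(g-t/r)_+\|^2$ is nondecreasing. As $r\to0$,
$$\mathbb EX(r)=mr\sqrt{\frac2\pi}\int_0^\infty e^{-r^2w^2/2}\,\mathbb E(g_1-w)_+^2\,dw\sim mr\sqrt{\frac2\pi}\,\frac{\mathbb E(g_1)_+^3}{3}=\frac{2mr}{3\pi}.$$
The same computation with fourth powers gives $\operatorname{Var}X(r)\le Cmr$. Fix $\epsilon>0$, and apply Chebyshev's inequality with relative tolerance $\epsilon$ on the grid $r'(1+\epsilon)^i$ covering $[r',r'']$. The failure probabilities sum to $O_\epsilon(1/(mr'))$. Monotonicity controls $X$ between grid points. □

**Proposition 3.** *Fix $\epsilon\in(0,1)$ and a sequence $d_0=o(s)$. W.h.p., every consistent $v$ with $j=j(v)\le s$ is a positive multiple of a vector $x+h$ with $h\perp x$ and*
$$\|x_{Z(v)}\|\le\|h\|\le2r_j. \tag{6}$$
*If also $d(v)\le d_0$, then*
$$\frac{3\|x_{Z(v)}\|^2}{r_j^2}\le H\Big(\frac{\|h\|}{r_j}\Big)+\epsilon. \tag{7}$$

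*Proof:* Take $Z\subset S$ with $|Z|\le d_0$, and $W\subset S^c$ with $|W|=j\le s$. Consider the vectors $h\perp x$ that are supported in $S\cup W$, have $h_Z=-x_Z$, and satisfy
$$a\le2,\qquad 3b^2\ge H(a)+\epsilon,\qquad\text{where } a=\frac{\|h\|}{r_j},\quad b=\frac{\|x_Z\|}{r_j}.$$
Let $T$ be the union of these compact sets over all $(Z,W)$. We claim that w.h.p. no $h\in T$ satisfies $t+Ah\ge0$.

Apply Lemma 1(i) on $x^\perp$, conditionally on $t$. Only inner products of $\gamma$ with vectors in $x^\perp$ occur, so we may take $\gamma$ standard Gaussian in $\mathbb R^n$. The Gaussian tail bound gives
$$\mathbb E\sum_{l\notin S}(\gamma_l^2-2\Lambda)_+\le \frac{Cne^{-\Lambda}}{\sqrt\Lambda}=o(s).$$
Also $\|\gamma_S\|^2=s+o(s)$, and $\|\gamma_Z\|^2\le(d_0\sum_{l\in S}\gamma_l^4)^{1/2}$. Hence, simultaneously for all $(Z,W)$,
$$\|\gamma_{S\cup W}\|^2\le N_j+o(s),\qquad\|\gamma_Z\|^2=o(s).$$
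Splitting $h\in T$ into its parts on and off $Z$, we obtain
$$|\langle\gamma,h\rangle|\le r_j\sqrt{N_j}\,\big(\sqrt{a^2-b^2}+o(1)\big). \tag{8}$$

On $T$ we have $0\le a^2-b^2\le(2a^3-\epsilon)/3$. In particular $(\epsilon/2)^{1/3}r_0\le\|h\|\le2r_s$, so Lemma 2 applies and gives
$$\|(\|h\|g-t)_+\|=(1+o(1))\,r_j\sqrt{N_j}\,\sqrt{2a^3/3}.$$
W.h.p. this exceeds the right side of (8) throughout $T$. The claim follows.

Now write a consistent $v$ as $\alpha x+w$ with $w\perp x$. If $w=0$, then $\alpha>0$ and there is nothing to prove. Suppose that $w\ne0$ and $\alpha\le\|w\|/(2r_j)$. Then $h=2r_jw/\|w\|$ satisfies $t+Ah\ge0$. It lies in $T$, with $Z=\emptyset$, because $H(2)=-4$. This contradicts the claim.

Thus $\alpha>0$, and $h=w/\alpha$ has norm less than $2r_j$. Since $h_{Z(v)}=-x_{Z(v)}$, we get (6). Since $t+Ah\ge0$, we have $h\notin T$, which gives (7). □

As $H\le1$ and $\epsilon$ is arbitrary, every vector covered by (7) satisfies
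$$\|x_{Z(v)}\|\le(1+o(1))\,\sigma_*\Big(1+\frac{2j(v)\Lambda}{s}\Big). \tag{9}$$

## IV. Construction of Sparser Consistent Vectors

We now show that (9) is sharp in three senses. It is asymptotically exact when $j=0$. Its slope in $j$ is exact at the origin. For larger $j$ it is correct up to a constant factor.

Fix a nonempty proper subset $Z$ of $S$, and let $K=S\setminus Z$. Put
$$v_0=\frac{x_K}{\|x_K\|^2},\qquad h_0=v_0-x,\qquad E=\{h:\ \operatorname{supp}h\subset K,\ h\perp x\}.$$
The vectors $x$ and $h_0$, the space $E$, and the coordinate vectors $e_l$ with $l\notin S$ are mutually orthogonal. Let $G$ be the restriction of $A$ to $E$, and let $\zeta=-Ah_0/\|h_0\|$. Then $t$, $\zeta$, $G$ and the columns $A_l$ with $l\notin S$ are independent. All except $t$ are standard Gaussian. Moreover,
$$Av_0=t-\beta\sigma_*\zeta,\qquad\text{where } \beta=\frac{\|x_Z\|}{\sigma_*\|x_K\|}. \tag{10}$$

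We describe the obstructions to consistency by the polytope
$$Q=\big\{u\ge0:\ G^\top u=0,\ \langle t,u\rangle\le\sigma_*\sqrt{s/2}\big\}.$$
Write $\mu(z,u)=\sqrt{2/s}\,\langle z,u\rangle$. For every $z\in\mathbb R^m$,
$$\max_{u\in Q}\mu(z,u)<1\quad\Longrightarrow\quad t-\sigma_*z+Gh>0\ \text{ for some }h\in E. \tag{11}$$
Indeed, suppose that the affine space $t-\sigma_*z+GE$ misses the open positive orthant. Separation gives a nonzero $u\ge0$ with $G^\top u=0$ and $\langle t-\sigma_*z,u\rangle\le0$. Scale $u$ so that $\langle t,u\rangle=\sigma_*\sqrt{s/2}$. Then $u\in Q$ and $\mu(z,u)\ge1$.

The cubic $H$ also governs $Q$.

**Lemma 4.** *Assume that $|Z|=o(s)$. Let $z$ be a standard Gaussian vector independent of $(t,G)$, and fix $\epsilon>0$. W.h.p.,*
$$|\mu(z,u)|\le H(\|u\|^{1/3})+\epsilon\qquad\text{for all }u\in Q.$$

*Proof:* Condition on $(t,z)$. Let $T$ be the compact set of $u\ge0$ with $\langle t,u\rangle\le\sigma_*\sqrt{s/2}$ and $|\mu(z,u)|\ge H(\|u\|^{1/3})+\epsilon$. By Lemma 1(ii), it suffices to show that w.h.p. no $u\in T$ satisfies $\|\gamma\|\|u\|\le\langle g,u\rangle$. Here $\|\gamma\|=(1+o(1))\sqrt s$, since $\dim E=s-|Z|-1$.

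Fix $\lambda>0$. Each of the two vectors $\lambda\sigma_*(\pm z+\sqrt2g)$ is $\lambda r_0$ times a standard Gaussian vector. Lemma 2 gives
$$\big\|(\lambda\sigma_*(\pm z+\sqrt2g)-t)_+\big\|=(1+o(1))\,\lambda^{3/2}\sigma_*\sqrt{2s}.$$
Suppose that $u\in T$ satisfies $\|\gamma\|\|u\|\le\langle g,u\rangle$. Since $u\ge0$, the Cauchy–Schwarz inequality yields
$$\lambda\sigma_*\big(|\langle z,u\rangle|+\sqrt2\,\|\gamma\|\|u\|\big)\le\sigma_*\sqrt{s/2}+(1+o(1))\,\lambda^{3/2}\sigma_*\sqrt{2s}\,\|u\|.$$
Dividing by $\lambda\sigma_*\sqrt{s/2}$, we get
$$|\mu(z,u)|\le\lambda^{-1}+2\big(\sqrt\lambda-1+o(1)\big)\|u\|. \tag{12}$$

The choice $\lambda=1/4$ shows that $\|u\|\le5$. For $w\ge0$,
$$\inf_{\lambda>0}\{\lambda^{-1}+2(\sqrt\lambda-1)w^3\}=H(w),$$
and the infimum is attained at $\lambda=w^{-2}$ when $w>0$. By compactness, finitely many values of $\lambda$ attain it to within $\epsilon/2$ for all $w^3\le5$. Applying (12) with these values contradicts $u\in T$. □

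**Proposition 5.** *Fix $\epsilon>0$. If $|Z|=o(s)$ and $\|x_Z\|\le(1-\epsilon)\sigma_*$, then w.h.p. some $v$ supported in $S\setminus Z$ satisfies $Av>0$.*

*Proof:* Since $\sigma_*\to0$, we have $\beta\le1-\epsilon+o(1)$. Lemma 4 gives $\max_{u\in Q}\mu(\beta\zeta,u)<1$ w.h.p. By (10) and (11), we can take $v=v_0+h$ with $h\in E$. □

Lemma 4 also shows that all nearly maximal obstructions have norm close to one. They form a convex set, so they must be close to each other. We can therefore choose false coordinates against one obstruction and obtain nearly the same gain against all of them.

**Proposition 6.** *For every $\eta\in(0,1)$ there is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0)$. If $|Z|=o(s)$ and*
$$\|x_Z\|\le\big(1+(1-\eta)\delta\big)\sigma_*,$$
*then w.h.p. some consistent vector vanishes on $Z$ and has at most $j=\lceil\delta s/(2\Lambda)\rceil$ false coordinates.*

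*Proof:* Let $u_0$ maximize $\mu(\zeta,\cdot)$ over $Q$, and set $\hat u=u_0/\|u_0\|$. If $u_0=0$, let $\hat u$ be any nonnegative unit vector. Let $W$ consist of the $j$ indices $l\notin S$ with the largest scores $\langle A_l,\hat u\rangle$, and put
$$\xi=j^{-1/2}\sum_{l\in W}A_l.$$

The $n-s$ scores are independent standard Gaussians. For fixed $\epsilon\in(0,1)$, the number exceeding $(1-\epsilon)\sqrt{2\Lambda}$ is binomial with mean much larger than $s$. Since $j\le s$, it follows that
$$\langle\xi,\hat u\rangle\ge(1-o(1))\sqrt{2j\Lambda}\ge(1-o(1))\sqrt{\delta s}.$$
Given $(t,\zeta,G)$ and the scores, the component of $\xi$ orthogonal to $\hat u$ is standard Gaussian in $\hat u^\perp$. Add to it an independent $N(0,1)$ multiple of $\hat u$, and call the result $g'$. Then $g'$ is standard Gaussian and independent of $(t,\zeta,G)$, and
$$\xi=g'+B\hat u,\qquad B\ge(1-o(1))\sqrt{\delta s}.$$

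Let $\tau=\sqrt{2\delta}$ and $z=\beta\zeta-\tau\xi$. For $h\in E$,
$$A\Big(v_0+\tau\sigma_*j^{-1/2}\sum_{l\in W}e_l+h\Big)=t-\sigma_*z+Gh.$$
By (11), it remains to prove that $\mu(z,u)<1$ on $Q$. Since $\langle\hat u,u\rangle\ge0$ for $u\in Q$,
$$\mu(z,u)\le\mu(\beta\zeta-\tau g',u)-(2-o(1))\,\delta\,\langle\hat u,u\rangle. \tag{13}$$
So we only need to consider $u$ with $\mu(\beta\zeta-\tau g',u)\ge1$.

Apply Lemma 4 to $\zeta$, to $g'$, and to $(\beta\zeta-\tau g')/\sqrt{\beta^2+\tau^2}$. We have $|\mu(g',u)|\le1+o(1)$ and $\beta\le1+(1-\eta)\delta+o(1)$. For small $\delta$, therefore,
$$\mu(\zeta,u)\ge\frac{1-\tau-o(1)}{\beta}\ge1-3\sqrt\delta.$$
The same lower bound holds at $u_0$ by maximality, and at $(u+u_0)/2$ by linearity. By Lemma 4 and (5), all three vectors have norm $1+O(\delta^{1/4})$. The identity
$$2\langle u,u_0\rangle=4\Big\|\frac{u+u_0}{2}\Big\|^2-\|u\|^2-\|u_0\|^2$$
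then gives $\langle\hat u,u\rangle\ge1-O(\delta^{1/4})$. Substituting in (13),
$$\mu(z,u)\le\sqrt{\beta^2+2\delta}-2\delta+O(\delta^{5/4})+o(1)\le1-\eta\delta+O(\delta^{5/4})+o(1).$$
The implied constants are absolute. Hence this is less than one w.h.p. once $\delta_0$ is small enough. □

To delete a larger part of the signal, we add false coordinates one at a time. Let $\Psi$ be the standard normal distribution function, and define the convex potential
$$L(z)=-\sum_{i=1}^m\log\Psi(z_i)=-\log\mathbb P\{z+g>0\}.$$
This potential comes from conditioning Brownian motion to end in the positive orthant (see [19]).

**Lemma 7.** *Let $z\in\mathbb R^m$ and $\Delta>0$, and let $g$ be standard Gaussian. With probability at least $e^{-\Delta}/(4\Delta+8)$, the span of $z$ and $g$ contains a vector $z'$ such that $z'>0$ or $L(z')\le L(z)-\Delta$.*

*Proof:* If $L(z)\le\Delta+\log2$, take $z'=z+g$. Otherwise define, for $a\ge0$,
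$$f_a(g)=L(z)-L\big(\sqrt{1+a^2}\,z+ag\big).$$
This function is concave and at most $L(z)$. Gaussian convolution gives $\mathbb Ee^{f_a}=1$. Hence $\nu_a(w)=e^w\,\mathbb P\{f_a\ge w\}$ is a probability density on $\mathbb R$. It is log-concave, because marginals of log-concave functions are log-concave [20].

Its tail $\int_\Delta^\infty\nu_a=\mathbb E(e^{f_a}-e^\Delta)_+$ is continuous in $a$. The tail vanishes at $a=0$ and tends to $1-e^{\Delta-L(z)}>1/2$ as $a\to\infty$. Choose $a$ so that it equals $1/2$.

The hazard rate $\nu_a(w)/\int_w^\infty\nu_a$ of a log-concave density is nondecreasing. Also $\int_{-2}^\infty\nu_a\ge1-e^{-2}$, because $\nu_a(w)\le e^w$. Integrating the hazard rate over $[-2,\Delta]$ gives
$$2\nu_a(\Delta)(\Delta+2)\ge\log\big(2(1-e^{-2})\big)>\tfrac12.$$
This is the required bound on $\mathbb P\{f_a\ge\Delta\}$. □

**Proposition 8.** *There is an absolute constant $C_0$ with the following property. If $\|x_Z\|\le\sigma\le1/2$ and $s\le m\sigma\le s\Lambda$, then w.h.p. some consistent vector vanishes on $Z$ and has at most $C_0m\sigma/\Lambda$ false coordinates.*

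*Proof:* Start from $z=Av_0/\sigma$. By (10), its entries are independent and satisfy $z_i\ge t_i/\sigma-2|\zeta_i|$. The density of $t_i$ is less than one. So for $k=1,2$,
$$\mathbb E|\log\Psi(z_i)|^k\le\sigma\int_0^\infty\mathbb E\big|\log\Psi(w-2|\zeta_i|)\big|^k\,dw\le C\sigma.$$
By Chebyshev's inequality, $L(z)\le2Cm\sigma$ w.h.p.

Inspect the columns $A_l$, $l\notin S$, in turn. Accept a column if the event of Lemma 7 occurs with $g=A_l$ and $\Delta=\Lambda/2$, and then replace $z$ by $z'$. Stop when $z>0$. Since $L>0$, at most $4Cm\sigma/\Lambda+1=O(s)$ acceptances are needed.

Each column is accepted with conditional probability at least $e^{-\Lambda/2}/(2\Lambda+8)$, and
$$\frac{(n-s)e^{-\Lambda/2}}{2\Lambda+8}\gg s.$$
Comparison with a binomial variable shows that the process stops w.h.p. The final $z$ equals $Av$, where $v$ is a combination of $v_0$ and the accepted coordinate vectors. □

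## V. Performance of the Blind Model

We now combine the necessary condition with the three constructions.

### A. Signals with arbitrary amplitudes

**Theorem 9.** *Assume that $\Lambda\to\infty$ and $\Lambda=o(\sqrt s)$. Let $x$ be any unit vector with $s$ nonzero entries, put $m_0=\pi s/(\sqrt3\,x_{\min})$, and fix $\epsilon\in(0,1)$. The following hold with no further assumption on $m$.*

*(i) If $m\ge(1+\epsilon)m_0$, then w.h.p. $D=0$, and every solution of (3) has the same support and signs as $x$.*

*(ii) If $m\le(1-\epsilon)m_0$, then w.h.p. $D\ge1$.*

*Proof:* Since $x_{\min}\le s^{-1/2}$, we have $m_0\ge s^{3/2}\gg s\Lambda$.

In case (i), assumption (4) holds and $x_{\min}\ge(1+\epsilon)\sigma_*$. Suppose that a solution has $d=d(v)\ge1$. Since $j(v)\le d\le s$, inequality (6) gives
$$\sqrt d\le2\sqrt3\Big(1+\frac{2d\Lambda}{s}\Big)\le2\sqrt3+o(1)\sqrt d.$$
Thus $d\le13$. Then (9) gives $x_{\min}\le(1+o(1))\sigma_*$, a contradiction. Hence $d(v)=j(v)=0$ for every solution. If some $v_ix_i$ were negative, a convex combination of $v$ and $x$ would be consistent and sparser than $x$. So the signs agree as well.

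In case (ii), the condition $Av>0$ survives the deletion of rows. We may therefore take $m=\lfloor(1-\epsilon)m_0\rfloor$. Apply Proposition 5, with $Z$ consisting of the position of a smallest nonzero entry. □

The condition $\Lambda=o(\sqrt s)$ cannot be weakened to $O(\sqrt s)$. To see this, take a signal with one large entry and $s-1$ equal, very small entries, and let $m=2m_0$. If $\Lambda$ is a large multiple of $\sqrt s$, Proposition 8 with $\sigma=\sqrt s\,x_{\min}$ replaces all the small entries by fewer than $s/2$ false coordinates.

### B. Signals with Gaussian amplitudes

Now let $x_S=\omega/\|\omega\|$, where $\omega$ is standard Gaussian in $\mathbb R^s$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Put $\Sigma_d=\Gamma_1^2+\dots+\Gamma_d^2$, with $\Sigma_0=0$. Recall $\kappa$, $D_*$ and $m_*$ from (2).

**Theorem 10.** *Assume (4).*

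*(i) If $\kappa\to\kappa_0\in[0,\infty)$, then $D$ converges in law to*
$$D_\infty=\max\{d\ge0:\ \Sigma_d\le\kappa_0^2\}.$$
*In particular $\mathbb P\{D=0\}\to e^{-\kappa_0}$. W.h.p., every solution of (3) has no false coordinates and has error $O(s/m)$.*

*(ii) If $\kappa\to\infty$ and $\liminf m/m_*>1$, then $D=(1+o(1))D_*$. Every solution has $o(D)$ false coordinates and error $(1+o(1))\pi s/m$.*

*(iii) If $\limsup m/m_*<1$, there is $c>0$ such that w.h.p.*
$$D\ge(1+c)D_*,\qquad c\,\frac{s^3\Lambda^2}{m^2}\le D\le\frac1c\,\frac{s^3\Lambda^2}{m^2}.$$
*Moreover, w.h.p. every solution has between $cD$ and $D/c$ false coordinates, and error between $c(s\Lambda/m)^3$ and $(s\Lambda/m)^3/c$.*

*Proof:* Let $\rho_d$ be the norm of the $d$ smallest nonzero entries of $x$. Let $F$ be the distribution function of $|\omega_1|$. The ordered magnitudes of $\omega$ can be realized as $F^{-1}(\Gamma_i/\Gamma_{s+1})$. We have $F^{-1}(w)\sim\sqrt{\pi/2}\,w$ as $w\to0$, while $\Gamma_{s+1}$ and $\|\omega\|^2$ are both $(1+o(1))s$. So for any $d_0=o(s)$, uniformly in $1\le d\le d_0$,
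$$\rho_d^2=(1+o(1))\frac{\pi\Sigma_d}{2s^3}=(1+o(1))\,\sigma_*^2\,\frac{\Sigma_d}{\kappa^2}. \tag{14}$$
Almost surely $\Sigma_d\sim d^3/3$, and by definition $D_*^3=3\kappa^2$. Therefore
$$\rho_d=(1+o(1))\,\sigma_*(d/D_*)^{3/2}\qquad\text{for }1\ll d\ll s. \tag{15}$$

Let $v$ be any solution, with $d=d(v)$ and $j=j(v)$, so that $j\le d\le s$. By (6), $\rho_d\le2r_s$. Take $d_0=\lceil s\sqrt{r_s}+\sqrt s\rceil$, which is $o(s)$. By (14), $\rho_{d_0}^2$ is w.h.p. at least a constant times $r_s^{3/2}$, which is much larger than $r_s^2$. Hence w.h.p. all solutions have $d\le d_0$, and (9) gives
$$\rho_d\le(1+o(1))\,\sigma_*\Big(1+\frac{2j\Lambda}{s}\Big). \tag{16}$$

We first prove (i). By (14) and (16),
$$\Sigma_d\le(1+o(1))\,\kappa^2(1+2d\Lambda/s)^2.$$
Since $\Sigma_d\sim d^3/3$ and $\Lambda=o(s)$, the largest $d$ among the solutions is bounded in probability. The same inequality then gives $\Sigma_d\le\kappa_0^2+o(1)$. Thus $d\le D_\infty$ w.h.p.

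Conversely, on the event $D_\infty\ge1$ we have $\Sigma_{D_\infty}<\kappa_0^2$ almost surely. Condition on $x$, and apply Proposition 5 to its $D_\infty$ smallest nonzero entries, with $\epsilon$ arbitrarily small. This gives $D\ge D_\infty$ w.h.p. Since $D=d-j$, we conclude that $D=D_\infty$ and $j=0$. Finally, $\mathbb P\{D_\infty=0\}=\mathbb P\{\Gamma_1>\kappa_0\}=e^{-\kappa_0}$, and the error bound follows from (6).

In cases (ii) and (iii) we have $D_*\to\infty$. Proposition 5 and (15) give $D\ge(1-o(1))D_*$. Set
$$p=\frac d{D_*},\qquad q=\frac j{D_*},\qquad\chi=\Big(\frac{m_*}{m}\Big)^{2/3}=\frac{4\Lambda D_*}{3s}.$$
By (15) and (16), every solution satisfies
$$p-q\ge1-o(1),\qquad p^{3/2}\le(1+o(1))\big(1+\tfrac32\chi q\big). \tag{17}$$

We next prove (ii), where $\limsup\chi<1$. By concavity, $(1+\frac32\chi q)^{2/3}\le1+\chi q$. So (17) implies $(1-\chi-o(1))q\le o(1)$. It follows that $q=o(1)$ and $p=1+o(1)$, which proves the claims about $D$ and the false coordinates.

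It also follows that $r_j=(1+o(1))r_0$ and $\|x_{Z(v)}\|\ge\rho_d=(1+o(1))\sigma_*$. Inequality (7) now forces $H(\|h\|/r_j)\ge1-o(1)$. By (5), $\|h\|=(1+o(1))r_0=(1+o(1))\pi s/m$.

Finally we prove (iii). Choose $\chi_0$ with $1<\chi_0<\liminf\chi$, and $\eta>0$ with $1-2\eta>1/\chi_0$. For small fixed $\delta$, let $Z$ index the
$$\big\lfloor(1+(1-2\eta)\delta)^{2/3}D_*\big\rfloor$$
smallest nonzero entries. By (15), Proposition 6 applies w.h.p. It uses at most $\lceil2\delta D_*/(3\chi)\rceil$ false coordinates. Hence
$$\frac D{D_*}\ge(1+(1-2\eta)\delta)^{2/3}-\frac{2\delta}{3\chi_0}-o(1)\ge1+c_1 \tag{18}$$
for some $c_1>0$, once $\delta$ is small enough.

Since $q\le p$ and $\chi p\ge1$, (17) gives $p^{3/2}\le3\chi p$. Thus $p\le9\chi^2$.

For the matching lower bound, let $c_2=(10C_0)^{-2}$. If $c_2\chi^2<1$, then (18) already gives $D\ge c_2\chi^2D_*$. Otherwise, let $Z$ index the $\lfloor c_2\chi^2D_*\rfloor$ smallest nonzero entries, and put $\sigma=2\sigma_*(c_2\chi^2)^{3/2}$. We have
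$$\chi^2D_*=\frac{32\pi}{9}\,\frac{s^3\Lambda^2}{m^2}=o(s),\qquad\sigma_*\chi^3\asymp\Big(\frac{s\Lambda}{m}\Big)^3,\qquad\chi^3=o(\Lambda). \tag{19}$$
Together with (15), these verify the hypotheses of Proposition 8. That proposition uses at most
$$C_0m\sigma/\Lambda\le5C_0c_2^{3/2}\chi^2D_*=\tfrac12c_2\chi^2D_*$$
false coordinates. In both cases $D\ge c_2\chi^2D_*/3$ w.h.p. Thus $D/D_*$ and $p$ are both of order $\chi^2$.

Since $p\ge1+c_1$, (17) gives $\chi q\ge c_3p^{3/2}$ for some $c_3>0$. With $q\le p$, this shows that $q$ is also of order $\chi^2$. By (6),
$$\rho_d\le\|h\|\le2r_j=2\sqrt3\,\sigma_*\big(1+\tfrac32\chi q\big),$$
and both ends are of order $\sigma_*\chi^3$. All the claims now follow from (19). □

### C. Two comparisons

The constant in $\kappa$ has an independent check, which is not used in the proofs. For Gaussian amplitudes, rotation invariance makes a coordinate hyperplane of $\mathbb R^S$ behave like one more measurement. The probability that it cuts the cell containing $x$ is therefore the expected number of facets of that cell under $m+1$ measurements, divided by $m+1$. In the Poisson limit, this facet number is asymptotic to $\sqrt{2\pi/3}\,s^{3/2}$ [15]. Summing over the $s$ coordinates gives $\kappa$ as the expected number of individually removable entries.

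The experiments in [3] include the case $s=10$, $m=2000$. There $e^{-\kappa}\approx0.80$, which suggests that about one test signal in five is not a solution of the model. The reported mean sparsity for the Log-Det algorithm is $9.88$, a deficit of the same order. This comparison is only indicative, since $s$ is small and that algorithm need not find a global minimizer.

## VI. Summary and Conclusion

With one-bit Gaussian measurements, a sparse signal is the sparsest explanation of its data only if its smallest entry is at least about $\pi s/(\sqrt3m)$. This condition is also sufficient when $\log(n/s)=o(\sqrt s)$. For Gaussian amplitudes, we found the limit law of the deficit at $m\asymp s^{5/2}$. Between that scale and $m_*\approx3.86\,s\log^{3/2}(n/s)$, we found the leading constants of the deficit and the error. We also showed that $m_*$ is the sharp threshold below which the number of false coordinates is comparable to the deficit.

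Below $m_*$ we determined the orders of the deficit and the error, but not their leading constants. Our results concern global solutions of (3). Whether the reweighted algorithm of [3] attains the deficit $D_*$ remains open.

## References

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[2] P. T. Boufounos and R. G. Baraniuk, *1-bit compressive sensing*, Proc. CISS, 2008.

[3] L. Shen and B. W. Suter, *Blind one-bit compressive sampling*, arXiv:1302.1419.

[4] Y. Plan and R. Vershynin, *One-bit compressed sensing by linear programming*, arXiv:1109.4299.

[5] L. Jacques, J. N. Laska, P. T. Boufounos and R. G. Baraniuk, *Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors*, arXiv:1104.3160.

[6] N. Matsumoto and A. Mazumdar, *Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing*, arXiv:2207.03427.

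[7] J. Chen and A. Maleki, *Instance optimal sparse recovery from nonlinear observations: a unified framework*, arXiv:2609.02120.

[8] Y.-B. Zhao and C. Xu, *1-bit compressive sensing: reformulation and RRSP-based sign recovery theory*, arXiv:1412.5514.

[9] J. Scarlett and V. Cevher, *Limits on support recovery with probabilistic models: an information-theoretic framework*, arXiv:1501.07440.

[10] C. Luneau, J. Barbier and N. Macris, *Information theoretic limits of learning a sparse rule*, arXiv:2006.11313.

[11] A. Lage-Castellanos, A. Pagnani and M. Weigt, *Statistical mechanics of sparse generalization and model selection*, arXiv:0907.3241.

[12] Y. Xu, M. Ohzeki and Y. Kabashima, *Storage capacity of perceptron with variable selection*, arXiv:2512.01861.

[13] E. J. Candès and P. Sur, *The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression*, Ann. Statist., 48 (2020).

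[14] A. Montanari, F. Ruan, Y. Sohn and J. Yan, *The generalization error of max-margin linear classifiers*, arXiv:1911.01544.

[15] Z. Kabluchko, *Face numbers of high-dimensional Poisson zero cells*, Proc. Amer. Math. Soc., 151 (2023).

[16] S. Stojanovic, K. Donhauser and F. Yang, *Tight bounds for maximum $\ell_1$-margin classifiers*, arXiv:2212.03783.

[17] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Springer, 1988.

[18] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. COLT, 2015.

[19] H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, in Stochastic Differential Systems, Springer, 1985.

[20] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973).
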